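\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\MB}{\mathbb{M}_{BFS}}
\newcommand{\MD}{\mathbb{M}_{DFS}}
\newcommand{\ML}{\mathbb{M}_{LOT}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The Optimal Price of Stability of Randomized Mechanisms for the\\
Maximum Vertex-Weighted Bipartite $b$-matching\\ under Edge Manipulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized mechanisms without money for the Maximum Vertex-weighted
$b$-Matching (MVbM) problem. The values of the tasks and the capacities of the
agents are public. Each agent maximizes its expected utility and may hide some
of its edges, but it must report at least one and cannot report a false one.
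Auricchio, Ma, and Zhang proved that the best Price of Stability ($PoS$) of a
deterministic mechanism in this model is $2$. We prove that the best $PoS$ of a
randomized mechanism is exactly $17/16$. First, we show that no mechanism does
better, even if mixed equilibria are admitted. We then construct a mechanism
that, for all graphs, values, and capacities, has a pure Nash Equilibrium whose
expected welfare is at least $16/17$ of the optimum. No truthful mechanism has
this guarantee: by a result of Dughmi and Ghosh, truthfulness in expectation
forces a ratio above $1.093$. Our guarantee concerns the best equilibrium only,
and the Price of Anarchy of our mechanism is unbounded.
\end{abstract}

\noindent\textbf{Keywords:} Mechanism Design, Matching Problem, Randomized
Mechanisms, Price of Stability

\section{Introduction}

A department has to divide a list of projects among its members. Everybody
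agrees on the worth of each project, but only the members know which projects
they can handle. Suppose that one member can handle only a major project, while
a colleague can handle both that project and a minor one. The department would
like the colleague to take the minor project. The colleague would rather keep
quiet about it and compete for the major one, in which case the minor project is
lost. To obtain the information, the department must offer the colleague some
chance of getting the major project. This paper determines how much welfare such
offers must cost.

Auricchio, Ma, and Zhang \cite{AMZ}, extending \cite{AZ}, model this situation
as a Maximum Vertex-weighted $b$-Matching (MVbM) problem in which agents can
hide edges. They show that two augmenting-path mechanisms, $\MB$ and $\MD$, have
Price of Anarchy ($PoA$) and Price of Stability ($PoS$) equal to $2$, and that a
greedy mechanism is truthful with approximation ratio $2$. They also show that
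no deterministic mechanism improves on any of these three numbers. They test a
randomized version of $\MB$ experimentally and propose its theoretical study as
future work.

\medskip
{\bf Mechanisms without money for matching problems.}
Assignment with public values and private edges goes back to Dughmi and Ghosh
\cite{DG}. They prove that a mechanism that is truthful in expectation cannot
have an approximation ratio below $2/(2\sqrt2-1)\approx1.0938$
\cite[Theorem~3.3]{DG}. Their proof uses two agents, two tasks with common
values, and the hiding of one edge, so it applies to the MVbM problem. Truthful
mechanisms for more general constraints are given in \cite{CGL,CKKM}, and for
house allocation in \cite{KMRZ}. The equilibria of non-truthful mechanisms are
studied in \cite{CFF} for one-sided matching with private values, and in
\cite{GKK} for scheduling, where they also outperform truthful mechanisms. A
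reported edge can be viewed as hard evidence, in the sense of implementation
theory \cite{BL,KT}. The mechanisms of that theory use further messages, such as
statements about the other agents, whereas here an agent can submit only a set
of its own edges. To our knowledge, the optimal $PoS$ of randomized mechanisms
in this model was not known.

\subsection*{Our Contributions}

We work in the Edge Manipulation Setting of \cite{AMZ}: values and capacities
are public, and each agent reports a non-empty subset of its edges. Agents
maximize their expected utility. Table~\ref{tab:summary} places our results next
to the known ones.

{\bf The Lower Bound.}
Every randomized mechanism has $PoS\ge 17/16$, and hence $PoA\ge17/16$
(Theorem~\ref{thm:lower}). Like the deterministic lower bound on the $PoS$, this
relies on reports being non-empty.

{\bf An Optimal Mechanism.}
We construct a mechanism $\ML$ that, on every instance, has a pure Nash
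Equilibrium within a factor $17/16$ of the optimum (Theorem~\ref{thm:main}). The
share of welfare that must be given up in the best equilibrium thus drops from
$1/2$ to exactly $1/17$. The mechanism is not truthful. It returns the empty
matching on some reports, and its $PoA$ is unbounded.

{\bf The Techniques.}
The mechanism has two ingredients. The first is a lottery for a contested task,
which gives an agent who discloses an alternative at least what it would get by
hiding it. Compensating agents for forgone deviations is an idea also used in
\cite{CKKM}. The second is a parity check, encoded in the reported edges, which
yields a pure equilibrium when agents can choose among several lotteries.
Rejecting inconsistent reports is a standard device in implementation theory,
and a check based on counts appears in \cite{Vac}. We also use Rosenthal's
potential \cite{Ros}.

\begin{table}[t]
\centering
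\begin{tabular}{l|l|l}
\toprule
Mechanisms & Efficiency & Reference\\
\midrule
Deterministic & best $PoS=2$ & \cite{AMZ}\\
Truthful in expectation & approximation ratio $>1.093$ & \cite{DG}\\
$\MB$ with a uniformly random order & $PoS\ge2$ & Example~\ref{ex:shuffle}\\
Randomized & best $PoS=17/16=1.0625$ & Theorems~\ref{thm:lower} and~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Efficiency when each agent reports a non-empty subset of its edges.}
\label{tab:summary}
\end{table}

\section{Preliminaries}

This section fixes the notation and records an exchange property of optimal
matchings. We write $x^+=\max\{x,0\}$.

{\bf The Maximum Vertex-weighted $b$-Matching Problem.}
There are agents $a_1,\dots,a_n$ and a finite set $T$ of tasks. Agent $a_i$ has
an integer capacity $b_i\ge1$ and a non-empty set $T_i\subseteq T$ of
neighbours. Task $t$ has value $q(t)>0$, and $q(S)=\sum_{t\in S}q(t)$. A
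$b$-matching is a family of disjoint bundles $M_i\subseteq T_i$ with
$|M_i|\le b_i$. The utility of $a_i$ is $q(M_i)$, and the welfare is the sum of
the utilities. An MVbM is a $b$-matching of maximum welfare, and $\OPT$ denotes
that maximum.

{\bf The Greedy Set of Tasks.}
We sort the tasks by non-increasing value and break ties in a fixed way. The
words \emph{above}, \emph{below}, \emph{highest}, and \emph{lowest} refer to this
strict order. A set of tasks is \emph{assignable} if some $b$-matching covers
it. Scan the tasks from the highest to the lowest, and keep a task whenever the
kept set remains assignable. Let $T^*$ be the result. The assignable sets form a
matroid \cite{EF}, so $q(T^*)=\OPT$.

\begin{lemma}\label{lem:exchange}
Let $(M_1,\dots,M_n)$ be a $b$-matching that covers exactly $T^*$, and let
$t\in T_i\setminus T^*$. If $h=i$, or if $a_h$ has a neighbour in $M_i$, then
$|M_h|=b_h$ and $t$ is below every task of $M_h$.
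\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Suppose not. Give $t$ to $a_i$ and, if $h\ne i$, move a task of $M_i\cap T_h$ to
$a_h$. If $a_h$ now exceeds its capacity, remove from $M_h$ a task below $t$.
The new $b$-matching covers $t$ and all tasks of $T^*$ above $t$. The scan would
therefore have kept $t$, a contradiction.
\end{proof}

\section{Randomized Mechanisms with Strategic Agents}

We first describe the game and prove the lower bound. We then build the lottery
for a single task, assemble the mechanism, and construct its equilibrium.

\subsection{The Game-Theoretical Framework}

{\bf The Strategies and the Mechanisms.}
Agent $a_i$ reports a non-empty set $R_i\subseteq T_i$. A randomized mechanism
knows the values and the capacities. It maps the profile $R=(R_1,\dots,R_n)$ to
a distribution over $b$-matchings with $M_i\subseteq R_i$ for all $i$. A profile
is a pure Nash Equilibrium if no agent can raise its expected utility by
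reporting another non-empty subset of $T_i$.

{\bf Price of Stability.}
The $PoS$ of a mechanism is the supremum, over all instances, of the ratio
between $\OPT$ and the largest expected welfare of a pure Nash Equilibrium. It
is infinite if some instance has no such equilibrium. The $PoA$ is defined in
the same way from the smallest expected welfare.

Randomizing the order of the agents uniformly is not enough to improve on the
deterministic bound.

\begin{example}\label{ex:shuffle}
Run $\MB$ with a uniformly random order of the agents. This mechanism returns an
MVbM of the reported graph and treats agents with equal reports and capacities
equally. Take $n\ge2$ agents of capacity $1$ with $T_i=\{t_0,t_i\}$, where
$q(t_0)=1$ and $q(t_i)=1/(n+1)$. If no agent reports $\{t_0\}$, then some agent
has utility less than $1$, and it gets $1$ by reporting $\{t_0\}$. If some agent
reports $\{t_0\}$, then any agent with a different report gets $1/(n+1)$, and it
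gets at least $1/n$ by reporting $\{t_0\}$. Hence all agents report $\{t_0\}$ in
every pure equilibrium. The welfare is $1$, while $\OPT=2n/(n+1)$.
\end{example}

\subsection{The Lower Bound}

We use the graph of the deterministic lower bound in \cite{AMZ}, with different
values.

\begin{theorem}\label{thm:lower}
If reports must be non-empty, every randomized mechanism has $PoS\ge17/16$. This
holds already for two tasks and two agents of capacity $1$, and also when mixed
equilibria are admitted.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q(t_1)=4$ and $q(t_2)=1$, and suppose that the $PoS$ is $\rho<\infty$. If
$T_1=T_2=\{t_1\}$, there is only one profile, so its expected welfare is at
least $4/\rho$. One of the agents, say $a_2$, gets at least $2/\rho$ there.

Now let $T_1=\{t_1\}$ and $T_2=\{t_1,t_2\}$, so that $\OPT=5$. Since $a_2$ can
report $\{t_1\}$, its expected utility is at least $2/\rho$ in every
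equilibrium. Consider a matching with welfare $w$ in which $a_2$ has utility
$w_2$. If $a_2$ gets $t_1$, then $w=w_2=4$. Otherwise $w\le5$ and $w_2\le1$. In
both cases $3w+w_2\le16$. Taking expectations in the best equilibrium gives
$15/\rho+2/\rho\le16$.
\end{proof}

The assumption on the reports, which is part of the model of \cite{AMZ}, cannot
be dropped. If empty reports were allowed, one could return the reported edges
when they form a $b$-matching, and nothing otherwise. This deterministic
mechanism would have $PoS=1$.

\subsection{The Lottery for a Single Task}\label{sec:lottery}

Consider a task of value $1$ with $k\ge1$ \emph{free} entrants and a set $L$ of
\emph{covered} entrants. Each $i\in L$ has a \emph{fallback} $\ell_i\in(0,1]$,
which it gives up if it wins. A free entrant has fallback $0$. An entrant with
fallback $\ell$ that wins with probability $\zeta$ has \emph{payoff}
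$\ell+\zeta(1-\ell)$. We want
\begin{equation}\label{eq:goal}
\text{sum of all payoffs}\ \ge\ \frac{16}{17}\Big(1+\sum_{i\in L}\ell_i\Big).
\end{equation}
Define the \emph{net loss} of a covered entrant as
$e(\zeta,\ell)=(17\zeta-1)\ell$. If the winning probabilities of all entrants
sum to $1$, then \eqref{eq:goal} holds exactly when the net losses sum to at
most $1$.

{\bf The Definition.}
Call $i\in L$ \emph{small} if $\ell_i\le7/16$, and \emph{large} otherwise. For
$0\le\ell\le 7/16$, set
\[
g_1(\ell)=7-16\ell,\qquad
g_j(\ell)=\frac1j\max_{5\le u\le4\sqrt j}\,(2u-1-u^2\ell)^+\quad(j\ge2).
\]
If $L$ has $j$ small members, the \emph{target} of $i\in L$ is
\[
p_i(L)=\begin{cases}
\big(16\ell_i+1+g_j(\ell_i)\big)/17 & \text{if $i$ is small},\\
\max\{\ell_i,8/17\} & \text{if $i$ is large}.
\end{cases}
\]
Its \emph{demand} $d_i(L)$ is the least winning probability that gives the
payoff $p_i(L)$. Finally, set
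\[
y(L)=\Big(\frac{16}{17}\Big(1+\sum_{i\in L}\ell_i\Big)-\sum_{i\in L}p_i(L)\Big)^+ .
\]
The lottery is as follows.
\begin{enumerate}[label=(\roman*)]
\item If $k=1$, each $i\in L$ wins with the least probability $z_i(L)$ that
gives the payoff $\max\{\ell_i,\,y(L\setminus\{i\})/2\}$. The free entrant gets
all the remaining probability.
\item If $k\ge2$, the covered entrants are served in turn: first the large ones
and then the small ones, each group in order of index. Each gets its demand, or
what is left of the total probability $1$ if that is less. Each free entrant
wins with probability $y(L)/k$. With the remaining probability, nobody wins.
\end{enumerate}
For a task of value $q$, we divide the fallbacks by $q$ and use the same
probabilities. The payoffs are then multiplied by $q$.

{\bf Basic Estimates.}
The function $g_j$ is a maximum of affine functions with slopes at least $-16$,
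and $g_j(7/16)=0$. Hence $16\ell+g_j(\ell)$ is non-decreasing and
\begin{equation}\label{eq:range}
\varphi_j:=\frac{8\sqrt j-1}{j}=g_j(0)\ \le\ 16\ell+g_j(\ell)\ \le\ 7 .
\end{equation}
In particular, the target of a small entrant is at most $8/17$.

We also have $g_j\le g_{j-1}$. For $j=2$ this follows from \eqref{eq:range}. For
$j\ge3$, write $f(u)=2u-1-u^2\ell$ and note that $f(u)/u^2$ decreases for
$u\ge1$. If $5\le u\le4\sqrt j$, $f(u)>0$, and $u>u':=4\sqrt{j-1}$, then
\[
f(u)/j\le16f(u)/u^2\le16f(u')/u'^2=f(u')/(j-1).
\]
The values $u\le u'$ are also available in the definition of $g_{j-1}$.

A small entrant has $e(d_i(L),\ell_i)=\ell_ig_j(\ell_i)/(1-\ell_i)\le1/j$,
because $\ell f(u)=1-\ell-(1-u\ell)^2$; for $j=1$, take $u=4$. A large entrant
has $d_i(L)\le1/17$, so its net loss is at most $0$. The expression whose
positive part defines $y(L)$ equals
$1-\sum_i d_i(L)-\frac1{17}\big(1-\sum_i e(d_i(L),\ell_i)\big)$. Therefore
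\begin{equation}\label{eq:demand}
\sum_{i\in L}e(d_i(L),\ell_i)\le1
\qquad\text{and}\qquad
y(L)\le\Big(1-\sum_{i\in L}d_i(L)\Big)^+ .
\end{equation}
We can also write
\begin{equation}\label{eq:y}
17\,y(L)=\Big(16-\sum_{i\in L}\kappa_i\Big)^+,\qquad
\kappa_i=\begin{cases}1+g_j(\ell_i)\ge1&\text{if $i$ is small},\\
\max\{\ell_i,8-16\ell_i\}\ge 8/17&\text{if $i$ is large}.\end{cases}
\end{equation}
Lastly, for $\tau>0$, $\sigma\le\tau$, and $0\le\lambda<1$, we have
\begin{equation}\label{eq:concave}
\frac{\lambda(\sigma-\tau\lambda)}{1-\lambda}
=2\tau-\sigma-\tau(1-\lambda)-\frac{\tau-\sigma}{1-\lambda}
\le\big(\sqrt\tau-\sqrt{\tau-\sigma}\big)^2 .
\end{equation}
The middle expression shows that this function of $\lambda$ is concave.

The next lemma shows that the compensation paid when $k=1$ is affordable.

\begin{lemma}\label{lem:afford}
For every $L$, we have $\sum_{i\in L}e(z_i(L),\ell_i)^+\le1$ and
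$\sum_{i\in L}z_i(L)\le9/17$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:afford}]
Write $z_i=z_i(L)$, $e_i=e(z_i,\ell_i)$, and
$x_i=\frac{17}{2}y(L\setminus\{i\})\le8$. If $z_i>0$, then
\[
17z_i=\frac{x_i-17\ell_i}{1-\ell_i},\qquad
e_i=\frac{\ell_i(x_i-1-16\ell_i)}{1-\ell_i}.
\]
Thus $z_i\le8/17$ and, by \eqref{eq:concave}, $e_i\le1$. For large $i$, we have
$z_i\le1/17$ and $e_i\le0$. Let $j+1$ be the number of small members of $L$. If
$I$ is a set of at least two small members with positive $z_i$, then
\eqref{eq:y} gives
\begin{equation}\label{eq:x}
x_i\le8-\frac j2-\frac12\sum_{h\in I\setminus\{i\}}g_j(\ell_h)\qquad(i\in I).
\end{equation}

We first bound the net loss. Let $I=\{i:e_i>0\}$ and $r=|I|$. We may assume that
$2\le r\le j+1$. We have $g_j(\ell)\ge\alpha-\beta\ell$, where
$(\alpha,\beta)=(7,16)$ if $j=1$, and $(\alpha,\beta)=(9/j,25/j)$ if $j\ge2$.
Let $\lambda\le7/16$ be the average fallback in $I$. By \eqref{eq:x},
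\[
e_i\le\frac{\ell_i(\sigma-\tau\ell_i)}{1-\ell_i},\qquad
\sigma=7-\frac j2-\frac{(r-1)\alpha}2+\frac{\beta r\lambda}2,\qquad
\tau=16+\frac\beta2 .
\]
Since $\beta r\le75/2$, we have $\sigma<16<\tau$. Jensen's inequality gives
\[
\sum_{i\in I}e_i\le\frac{r\lambda(C_0-C_1\lambda)}{1-\lambda},\qquad
C_0=7-\frac j2-\frac{(r-1)\alpha}2,\qquad C_1=16-\frac{(r-1)\beta}2 .
\]
For $j\ge2$, the AM--GM inequality gives $C_0\le7-3\sqrt{r-1}$, and $r-1\le j$
gives $C_1\ge7/2$. We obtain the following bounds $C_0\le\bar C_0$ and
$C_1\ge\bar C_1$.
\[
\begin{array}{c|cccccccc}
r&2&2&2&3&3&4&4&\ge5\\
j&1&2&\ge3&2&\ge3&3&\ge4&\ge r-1\\\hline
\bar C_0&3&3.75&4&1.5&2.8&1&2&5/r\\
\bar C_1&8&9.75&11&3.5&7.6&3.5&6&3.5
\end{array}
\]
Every column satisfies $(r\bar C_0+1)^2\le4r\bar C_1$. Hence
$r\bar C_1\lambda^2-(r\bar C_0+1)\lambda+1\ge0$, which yields
$\sum_{i\in I}e_i\le1$.

We now bound the probabilities. Suppose that $z_i>0$ for a large $i$. Then
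$x_i>17\cdot7/16$, so the numbers $\kappa_h$ of $L\setminus\{i\}$ sum to less
than $9/8$. Thus $L\setminus\{i\}$ consists of one small entrant or of at most
two large ones. In both cases $\sum_h z_h\le9/17$.

Otherwise, redefine $I=\{i:z_i>0\}$ and $r=|I|$. All members of $I$ are small,
and the case $r\le1$ is clear. If $r=2$, we use
$17z_i=x_i-17\ell_i(1-z_i)\le x_i-9\ell_i$. Together with \eqref{eq:x} and
\eqref{eq:range}, this gives
\[
17\sum_i z_i\le16-j-\varphi_j\le9 .
\]
The last step is clear for $j\ge7$. For the remaining $j$, note that
$\varphi_1=7$, $\varphi_2>5$, $\varphi_3>4$, and
$\varphi_4,\varphi_5,\varphi_6>3$.

If $r\ge3$, we use $17z_i=x_i-16\ell_i+e_i$. By the first part, it suffices to
show that $\sum_{i\in I}(x_i-16\ell_i)\le8$. Put $\omega=j/(r-1)\ge1$ and
$u=4\sqrt{2\omega}\in[5,4\sqrt j]$. Then $u^2/j=32/(r-1)$ and
$2u-1\ge10\sqrt\omega$. Using this $u$ to bound $g_j$ in \eqref{eq:x}, and then
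AM--GM, we get
\[
\sum_{i\in I}(x_i-16\ell_i)
\le\frac r2\Big(16-(r-1)\omega-\frac{10}{\sqrt\omega}\Big)
\le\frac r2\Big(16-3\sqrt[3]{25(r-1)}\Big).
\]
The quantity $3\sqrt[3]{25(r-1)}$ is at least $11,12,13,15,15$ for
$r=3,4,5,6,7$, and at least $16$ for $r\ge8$. So the right-hand side is at most
$8$.
\end{proof}

We collect the properties of the lottery that the mechanism needs.

\begin{lemma}\label{lem:lottery}
The lottery is well defined and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It satisfies \eqref{eq:goal}.
\item Fix the other entrants, at least one of which is free. Let $\pi(\ell)$ be
the payoff of a further entrant with fallback $\ell\in[0,1]$, where $\ell=0$
means that it is free. Then $\pi$ is non-decreasing and
$\ell\le\pi(\ell)\le\max\{\ell,8/17\}$. The upper bound is attained if this
entrant is the only covered one.
\item If $k=1$, the payoff of the free entrant is at least $8/17$ and at least
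$\min_{i\in L}\ell_i$. It is $1$ if $L=\emptyset$.
\item Let $L=\{s,c\}$ and $0\le\zeta\le\max\{d_s(L),z_s(L)\}$. Then
\[
e(\zeta,\ell_s)+e(z_c(L),\ell_c)\le1
\qquad\text{and}\qquad 1-\zeta-z_c(L)\ge\min\{\ell_s,\ell_c\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lottery}]
(i) For $k=1$, Lemma~\ref{lem:afford} gives both feasibility and
\eqref{eq:goal}. Let $k\ge2$. If the demands sum to at most $1$, the lottery is
feasible by \eqref{eq:demand}, and \eqref{eq:goal} follows from the definition
of $y$. Otherwise $y(L)=0$ and the covered entrants take all the probability.
None exceeds its demand, so their net losses sum to at most $1$ by
\eqref{eq:demand}.

(ii) The two bounds and the equality case follow from the definitions,
\eqref{eq:range}, and $y\le y(\emptyset)=16/17$. For monotonicity, let $L'$ be
the set of the other covered entrants. If exactly one other entrant is free,
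then $\pi(\ell)=\max\{\ell,y(L')/2\}$ for all $\ell\in[0,1]$.

Suppose that at least two others are free. For $\ell>0$, the payoff is the
minimum of the target and $\ell+\eta(1-\ell)$, where $\eta$ is the probability
left when the entrant is served. The target is non-decreasing in $\ell$. The
number $\eta$ takes one value for small $\ell$ and a value at least as high for
large $\ell$. So $\pi$ is non-decreasing on $(0,1]$.

It remains to compare a small $\ell>0$ with $\pi(0)\le y(L')/3$. Let $L$ be $L'$
together with our entrant, and let $L$ have $j$ small members. By AM--GM,
$j+3\varphi_j\ge j+21/\sqrt j\ge14$. So, by \eqref{eq:range} and \eqref{eq:y},
the target is at least
\[
\frac{1+\varphi_j}{17}\ge\frac{(17-j)^+}{51}\ge\frac{y(L')}3 .
\]
Moreover $d_h(L)\le d_h(L')$ for $h\in L'$, because $g_j\le g_{j-1}$. Hence
$\eta\ge y(L')$ by \eqref{eq:demand}. Both terms of the minimum are thus at
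least $\pi(0)$.

(iii) The first bound is Lemma~\ref{lem:afford}. If every fallback is at least
$8/17$, then every $z_i(L)$ is $0$ and the payoff is $1$.

(iv) Let $\lambda=\min\{\ell_s,\ell_c\}$. If $\lambda\ge8/17$, both
probabilities are $0$. Otherwise each is at most $(8/17-\lambda)/(1-\lambda)$,
and the second inequality follows from $(1-\lambda)^2\ge16/17-2\lambda$.

For the first inequality, Lemma~\ref{lem:afford} covers $\zeta\le z_s(L)$, so we
may take $\zeta=d_s(L)$. If one of the entrants is large, its net loss is at
most $0$ and that of the other is at most $1$. Let both be small, and write
$\ell=\ell_s$. Since $\frac{17}2y(\{s\})=4+8\ell$, inequality
\eqref{eq:concave} bounds the net loss of $c$ by $(4-\sqrt{13-8\ell})^2$, which
increases in $\ell$. The net loss of $s$ is at most $1/2$. For $\ell\ge1/5$ it
equals $\frac12\big(1-\frac{(5\ell-1)^2}{1-\ell}\big)^+$, which is
non-increasing. Evaluating at the endpoints gives the following upper bounds.
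\[
\begin{array}{c|ccccc}
\ell&(0,0.25]&[0.25,0.28]&[0.28,0.32]&[0.32,0.36]&[0.36,7/16]\\\hline
\text{net loss of }s&0.50&0.46&0.39&0.24&0\\
\text{net loss of }c&0.47&0.52&0.60&0.68&0.85
\end{array}
\]
Every column sums to less than $1$.
\end{proof}

\subsection{The Mechanism \texorpdfstring{$\ML$}{M-LOT}}

{\bf Reading the Reports.}
The mechanism splits each report $R_i$ into a \emph{reserve} $Q_i$ and one or
more \emph{leads}.
\begin{itemize}
\item If $|R_i|\le b_i$, then $a_i$ is \emph{free}. Its lead is the highest task
of $R_i$, its reserve is the rest, and its fallback is $\ell_i=0$.
\item If $|R_i|=b_i+1$, then $a_i$ is \emph{covered}. If $|R_i|\ge b_i+2$, it is
\emph{wide}. In both cases the reserve consists of the $b_i$ lowest tasks of
$R_i$, and the other tasks are leads. The fallback $\ell_i$ is the value of the
lowest task of $R_i$.
\end{itemize}
Every agent \emph{requests} its reserve, and a free agent also requests its
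lead. There is a \emph{conflict} if a task in some reserve is requested by a
second agent. A \emph{pool} is a task that is the lead of a free agent. Let
$k_t$ be the number of free agents with lead $t$. Let
$X=\sum_{t\text{ pool}}(k_t-1)$, and let $\gamma$ be the number of covered
agents.

A profile without conflicts is \emph{plain} if no agent is wide. It is
\emph{signed} if exactly one agent is wide, $\gamma\le1$, and $X+\gamma$ is
even. Plain and signed profiles are \emph{accepted}.

{\bf The Allocation.}
If the profile is not accepted, $\ML$ returns the empty matching. Otherwise
every agent receives its reserve, and the pools are drawn as described next. A
covered or wide agent that wins a pool gives up the lowest task of its reserve.

In a plain profile, each pool is drawn by the lottery of
Section~\ref{sec:lottery} among the agents whose lead it is.

In a signed profile, let $a_s$ be the wide agent. Let $t^1$ and $t^2$ be the
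highest and the second highest pool among its leads, when they exist. The pools
are drawn as in a plain profile, with the following changes.
\begin{enumerate}[label=(\alph*)]
\item If $t^1$ does not exist, $a_s$ enters no draw. If $t^1$ exists and is not
the lead of a covered agent, $a_s$ enters the lottery of $t^1$ as a covered
entrant.
\item Suppose that $t^1$ is the lead of a covered agent $a_c$. Let $\pi_k$ be
the payoff of $a_s$ in the lottery of $t^1$ with $L=\{s,c\}$ and $k$ free
entrants, so that $\pi_k=\pi_2$ for $k\ge2$. Let
$v=\max\{\ell_s,\frac8{17}q(t^2)\}$, or $v=\ell_s$ if $t^2$ does not exist.
\begin{itemize}
\item If $v\ge\max\{\pi_1,\pi_2\}$, then $a_s$ does not compete for $t^1$. It
enters the lottery of $t^2$, if $t^2$ exists, as a covered entrant.
\item Otherwise $a_s$ wins $t^1$ with the probability that gives it the payoff
$\max\{v,\pi_{k_{t^1}}\}$.
\end{itemize}
In both cases $a_c$ wins $t^1$ with probability $z_c(\{s,c\})$, and the free
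agents with lead $t^1$ share the remaining probability equally.
\end{enumerate}
Case (b) is feasible by Lemma~\ref{lem:lottery}(iv). Every agent takes part in
at most one draw, so the output is a $b$-matching. The expected utility of $a_i$
is $q(Q_i)-\ell_i$ plus its payoff, where an agent that enters no draw has
payoff $\ell_i$. In particular, it is at least $q(Q_i)$.

\begin{example}
Take the second instance in the proof of Theorem~\ref{thm:lower}. If both agents
report $\{t_1\}$, each wins $t_1$ with probability $8/17$ and has utility
$32/17$. If $a_2$ reports $\{t_1,t_2\}$, it wins $t_1$ with probability $5/17$
and otherwise gets $t_2$. Its utility is again $32/17$, and the expected welfare
is $80/17=\frac{16}{17}\OPT$.
\end{example}

\begin{lemma}\label{lem:mech}
Every accepted profile has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The expected welfare is at least $16/17$ of the value of the set of
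requested tasks.
\item The payoff of a free agent with lead $t$ is $F_t(k_t)$, where the function
$F_t$ depends only on the set of pools and on the reports of the non-free
agents.
\item The utility of a wide agent $a_s$ is the maximum, over its leads $t$, of
the utility it would get by reporting $Q_s\cup\{t\}$.
\item In a signed profile, a covered agent $a_c$ whose lead is a pool $t$ has
payoff $\max\{\ell_c,o(t)\}$. Here $o(t^1)=q(t^1)\,y(\{s\})/2$, with $y$
computed for the task $t^1$, and $o(t)=\frac8{17}q(t)$ for the other pools. In a
signed profile with $\gamma=0$, a free agent with lead $t$ and $k_t\ge2$ has
payoff at most $o(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mech}]
Every draw satisfies \eqref{eq:goal}, scaled by the value of the task. For the
lotteries, this is Lemma~\ref{lem:lottery}(i). For $t^1$ in case (b), it follows
from Lemma~\ref{lem:lottery}(iv) if $a_s$ competes, and from
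Lemma~\ref{lem:afford} if it does not. Each fallback occurs in at most one draw,
and all other reserve tasks are assigned with certainty. Summing proves (i).

Parts (ii) and (iv) follow directly from the definition. For (ii), note that the
choice between the two options of case (b) does not depend on any $k_t$.

For (iii), the report $Q_s\cup\{t\}$ makes the profile plain. If $t$ is not a
pool, the payoff is $\ell_s$. If $t$ is a pool, Lemma~\ref{lem:lottery}(ii)
bounds the payoff by $\max\{\ell_s,\frac8{17}q(t)\}$, with equality unless $t$
is the lead of another covered agent. The best such payoff is therefore $\ell_s$
or $\max\{\ell_s,\frac8{17}q(t^1)\}$ in case (a), and $\max\{v,\pi_{k_{t^1}}\}$
in case (b). This is what $a_s$ receives.
\end{proof}

\subsection{The Equilibrium and the Price of Stability}

Call a profile \emph{complete} if it is accepted and its set of requested tasks
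is exactly $T^*$. By Lemma~\ref{lem:mech}(i), it suffices to find a complete
profile that is an equilibrium.

A free agent with lead $t$ is \emph{sole} if $k_t=1$, and \emph{tied} otherwise.
A tied agent $a_i$ makes a \emph{switch} when it keeps its reserve and replaces
its lead by another pool in $T_i$ that lies above the reserve. A switch
preserves completeness, the set of pools, the reports of the non-free agents,
and $X$. By Lemma~\ref{lem:mech}(ii), a profitable switch increases Rosenthal's
potential $\sum_{t\text{ pool}}\sum_{k=1}^{k_t}F_t(k)$. Every sequence of
profitable switches is therefore finite.

Fix a complete profile and an agent $a_i$. Let $O_i$ be the set of tasks that
only $a_i$ requests. It consists of $Q_i$, together with the lead if $a_i$ is
sole. The neighbours of $a_i$ that no other agent requests form the set
\[
V_i=O_i\cup(T_i\setminus T^*).
\]
A task is \emph{shared} if it is the lead of a free agent other than $a_i$. A
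deviation that is not accepted gives utility $0$, so we consider only accepted
deviations. After such a deviation, the reserve of $a_i$ lies in $V_i$.

\begin{lemma}\label{lem:dev}
In a complete profile, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $a_i$ deviates to a free or covered report whose lead is not
shared, or is below some task of $O_i$. Then its utility is at most $q(O_i)$.
\item Suppose that a non-free agent $a_i$ deviates to a free or covered report
with reserve $Q'$ and fallback $\ell'$. Then $\ell'\le\ell_i$ and
$q(Q')-\ell'\le q(Q_i)-\ell_i$.
\item A tied agent with a profitable deviation has a profitable switch.
\item Let $a_i$ be sole with lead $t$. Let $\theta_i$ be the largest value in
$T_i\setminus T^*$, or $0$ if this set is empty. A subset of $V_i\setminus\{t\}$
has value at most $q(Q_i)$ if it has fewer than $b_i$ tasks, and at most
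$q(Q_i)+\theta_i$ if it has $b_i$ tasks. The payoff of $a_i$ is at least
$\theta_i$, and no deviation to a free or covered report contained in $V_i$ is
profitable.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Give every agent its reserve, and give every pool to one of its free agents,
avoiding $a_i$ if $a_i$ is tied. This $b$-matching covers exactly $T^*$ and
gives $O_i$ to $a_i$. By Lemma~\ref{lem:exchange}, either $V_i=O_i$, or $O_i$
consists of the $b_i$ highest tasks of $V_i$. So any set of at most $b_i$ tasks
of $V_i$ has value at most $q(O_i)$. Part (ii) and the two bounds on values in
(iv) follow as well.

(i) If the new lead $t'$ is not shared, then $a_i$ receives only tasks of $V_i$.
If $t'$ is below some $t''\in O_i$, then $a_i$ does not report $t''$. Replacing
$t'$ by $t''$ in any bundle that $a_i$ receives gives a subset of $V_i$ of the
same size and at least the same value.

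(iii) A tied agent has $|O_i|<b_i$, so $V_i=Q_i$ and it can deviate only to free
reports. Its utility is at least $q(O_i)$. By (i), a profitable deviation must
have a shared lead above $Q_i$. Restoring the full reserve $Q_i$ changes no draw
and does not lower the utility. The result is a profitable switch.

(iv) By Lemma~\ref{lem:exchange}, we have $\theta_i\le q(t)$, and
$\theta_i\le\ell_h$ for every non-free agent $a_h$ with $t\in T_h$.
Lemma~\ref{lem:lottery}(iii) and (iv) then show that the payoff of $a_i$ is at
least $\theta_i$. Consider a free or covered report contained in $V_i$. If it
contains $t$, then $t$ is its lead. If such a report is free, the draws are
unchanged and the reserve is worth at most $q(Q_i)$. In all other cases, $t$ is
no longer a pool and $a_i$ receives only tasks of $V_i\setminus\{t\}$. Its
utility is then at most $q(Q_i)+\theta_i$.
\end{proof}

We can now prove the main result.

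\begin{theorem}\label{thm:main}
Suppose that values and capacities are public and that each agent reports a
non-empty subset of its edges. On every instance, $\ML$ has a pure Nash
Equilibrium with expected welfare at least $\frac{16}{17}\OPT$. Consequently
$PoS(\ML)=17/16$, and no randomized mechanism has a lower $PoS$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that a complete plain profile exists. Take a $b$-matching that
covers exactly $T^*$ and has as many non-empty bundles as possible. Agents with
a non-empty bundle report it. An agent with an empty bundle has all its
neighbours in $T^*$, by Lemma~\ref{lem:exchange}. Each of these neighbours is
alone in its bundle, since otherwise we could transfer it to that agent. The
agent reports one of them. The resulting profile is complete and plain.

Let $R$ be a complete plain profile with the fewest pools. We distinguish two
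cases.

\medskip
\emph{Case 1: $R$ has at most one covered agent, or every covered agent has
exactly one neighbour above its reserve.}

If there is exactly one covered agent, reset its lead to the highest pool among
its neighbours above its reserve, if there is one. Then perform profitable
switches until none is left. The profile is still complete and plain, and it
still has the fewest pools. We show that it is an equilibrium. By
Lemma~\ref{lem:mech}(iii), an accepted deviation to a wide report gives the same
utility as some deviation to a covered report. So we consider only free and
covered reports. Tied agents cannot gain, by Lemma~\ref{lem:dev}(iii).

Let $a_i$ be covered. By Lemma~\ref{lem:dev}(i), a profitable deviation must
have a shared lead $t'$ above $Q_i$. By Lemma~\ref{lem:dev}(ii) and the
monotonicity in Lemma~\ref{lem:lottery}(ii), the report $Q_i\cup\{t'\}$ is at
least as good. If $a_i$ has only one neighbour above $Q_i$, this is its current
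report. Otherwise $a_i$ is the only covered agent, and this report has payoff
$\max\{\ell_i,\frac8{17}q(t')\}$. The current lead maximizes this expression.

Let $a_i$ be sole, with lead $t$. We claim that no accepted deviation has a lead
$t'$ above $t$. If $|O_i|=b_i$, the report $O_i\cup\{t'\}$ would give a complete
plain profile with one pool fewer. The same holds if $|O_i|<b_i$ and $t'$ is a
pool. If $|O_i|<b_i$ and $t'$ is not a pool, then $V_i=O_i$. In that case the
new report is free and $t'$ lies in another agent's reserve, which is a
conflict. This proves the claim.

Now let the deviation have reserve $Q'$, fallback $\ell'$, and lead $t'$. By
Lemma~\ref{lem:dev}(iv), we may assume that $t'\notin V_i$. Then $t'$ is below
$t$ and $Q'\subseteq V_i\setminus\{t\}$. If $t'$ is shared,
Lemma~\ref{lem:lottery}(ii) applies. If it is not, $a_i$ must be covered and its
payoff is $\ell'$. In both cases, by Lemma~\ref{lem:dev}(iv), the new utility is
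at most
\[
q(Q')-\ell'+\max\Big\{\ell',\tfrac8{17}q(t')\Big\}
\le q(Q_i)+\max\Big\{\theta_i,\tfrac8{17}q(t)\Big\}.
\]
By Lemma~\ref{lem:lottery}(iii) and Lemma~\ref{lem:dev}(iv), this is at most the
current utility.

\medskip
\emph{Case 2: $R$ has two distinct covered agents $a_s$ and $a_c$, and $a_s$ has
at least two neighbours above its reserve.}

Let $a_s$ report $Q_s$ together with all its neighbours above $Q_s$. It becomes
wide and keeps its reserve. Let every other covered agent report only its
reserve, except that $a_c$ stays covered if $X$ is odd. The agents that drop
their lead become sole, so $X$ does not change. The new profile is complete and
signed. If $a_c$ is covered, reset its lead to a pool that maximizes $o(t)$
among its neighbours above $Q_c$, if there is one. Then perform profitable
switches until none is left. These do not change the function $o$. We show that
the result is an equilibrium.

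Tied agents cannot gain, by Lemma~\ref{lem:dev}(iii). A deviation that creates a
second wide agent is not accepted.

Consider $a_s$. As in Case 1, it suffices to consider free and covered reports,
and these make the profile plain. By Lemma~\ref{lem:dev}(i) and (ii) and
Lemma~\ref{lem:lottery}(ii), each such report gives at most $q(Q_s)$, or is no
better than $Q_s\cup\{t'\}$ for some neighbour $t'$ above $Q_s$. Every such $t'$
is a current lead of $a_s$. By Lemma~\ref{lem:mech}(iii), $a_s$ cannot gain.

Consider $a_c$, if it is covered. By Lemma~\ref{lem:dev}(i), a profitable
deviation must have a shared lead $t'$ above $Q_c$. This leaves the set of
pools, and hence $o$, unchanged. Whether the new report is free or covered,
Lemma~\ref{lem:mech}(iv) bounds its payoff by $\max\{\ell',o(t')\}$, where
$\ell'$ is the new fallback. By Lemma~\ref{lem:dev}(ii) and the choice of its
lead, $a_c$ cannot gain.

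Finally, consider a sole agent $a_i$. If it becomes covered, then $\gamma$ grows
by one and $X$ is unchanged. If it stays free and takes a shared lead, then $X$
grows by one and $\gamma$ is unchanged. In both cases $X+\gamma$ becomes odd and
the profile is not accepted. A free report whose lead lies in another agent's
reserve creates a conflict. Only free reports contained in $V_i$ remain, and
these are not profitable by Lemma~\ref{lem:dev}(iv).

\medskip
The two cases are exhaustive, and each yields a complete profile that is a pure
Nash Equilibrium. By Lemma~\ref{lem:mech}(i), its expected welfare is at least
$\frac{16}{17}q(T^*)=\frac{16}{17}\OPT$. Theorem~\ref{thm:lower} gives the
matching lower bound.
\end{proof}

The guarantee does not extend to all equilibria.

\begin{example}
Suppose that three agents of capacity $1$ all report the same two tasks. After
any unilateral deviation, the other two agents are still in conflict. This is an
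equilibrium with welfare $0$, so $PoA(\ML)$ is unbounded.
\end{example}

\section{Conclusion and Future Work}

We determined the optimal Price of Stability of randomized mechanisms for the
MVbM problem when capacities are public and agents report non-empty subsets of
their edges. It is $17/16$, against $2$ for deterministic mechanisms. Two agents
and two tasks already give the worst case, and the bound is attained in pure
strategies on all graphs and for all capacities. It lies strictly below the
approximation ratio of every mechanism that is truthful in expectation.

Our analysis leaves two questions open. The first is the optimal Price of
Anarchy of randomized mechanisms, for which Theorem~\ref{thm:lower} gives only a
lower bound. The second is whether $17/16$ remains attainable when agents can
also understate their capacities, since $\ML$ uses the true capacities to read
the reports.

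\end{document}
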